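\documentclass[12pt,a4paper]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\renewcommand{\thelem}{S\arabic{lem}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}

\title{\bf A Short Proof of Posterior Contraction\\ for Repulsive $g$-Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hayashida and Sugasawa showed that the posterior of a Gaussian regression mixture with a repulsive $g$-prior contracts at a nearly parametric rate. We give a short, self-contained proof. Its one substantial estimate is a lower bound on the prior mass of small $L^1$ balls, uniform in the center. By packing, this bound also supplies the net on which tests are built, and mixtures far from the net are rejected by looking at the largest response. No sieve on the number of components, covering calculation, Kullback--Leibler estimate or lower bound on the normalizing constant is needed. The argument covers fixed and random designs and lowers the power of the logarithm, giving the rate $(\log n)^{(p+2)/2}/\sqrt n$ for the $g$-prior. A separate short argument proves their shrinkage inequality for the number of components, with one index corrected, for every data set.
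\end{abstract}

\noindent{\bf Key words}: mixture of finite mixtures; posterior contraction; prior mass; regression mixture

\section{Introduction}

A regression mixture describes a population in which different groups follow different linear models. Repulsive priors discourage such a mixture from spending several components on one group \citep{petralia,xie}. \citet{hs25} adapted them to regression through Zellner's $g$-prior. Their central asymptotic result is that the posterior still contracts at the parametric rate, up to a power of $\log n$. They also bound the posterior tail of the number of components $K$.

Their contraction proof follows \citet{xie} and has many parts. It bounds the normalizing constant of the prior from below, truncates $K$, cuts the resulting sieve into shells, and sums covering numbers against the prior masses of the shells. It then constructs a separated discrete approximation of the truth, converts $L^1$ bounds into Kullback--Leibler bounds, and applies a general theorem of \citet{kruijer}. The revised version \citep{hs26} treats fixed designs and obtains a better logarithmic factor. According to its main text, on which our comparisons with it are based, it keeps upper tail conditions on the prior and uses an extension of the general theorem of \citet{gv07}, with separate radii for entropy and prior mass.

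Three observations remove most of this work. First, the calculation of prior mass near the truth is equally valid near any mixing distribution with moderately sized coefficients. Disjoint balls have total mass at most one, so this single calculation also produces a small net. Second, a mixing distribution that puts appreciable mass on large coefficients generates some large response, which the truth is unlikely to do. Hence the entire model can be tested against the truth, and no part of it has to be discarded by a prior tail bound. Third, our balls have $L^1$ radius of order $n^{-3}$, so all members of a ball give nearly the same law to the whole sample. This makes Kullback--Leibler neighborhoods unnecessary.

The individual tools come from earlier work. Discretization by Taylor expansion and Carath\'eodory's theorem is the method of \citet{gv01}. Averaging over a total variation neighborhood, and testing against the balls of a net, go back to \citet{lecam}; see also \citet{birge}. Our bounded test statistic is that of \citet{suresh}. The link between entropy and evenly spread priors is discussed by \citet{ggv}, and \citet{favaro} use disjoint balls to show that a uniform prior mass bound is sharp. Among related results, \citet{jiang} obtain nearly parametric rates for maximum likelihood in regression mixtures with coefficients confined to a compact set. Prior tail conditions are avoided by \citet{bpy} for fractional posteriors, and by \citet{bw} for consistency of Gaussian location mixtures. Our contribution is the combination described above, which gives a rate for the ordinary posterior.

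Section~2 recalls the model, Section~3 states the results and compares them with the original ones, and Section~4 concludes. All proofs are in the Supplementary Material that follows the references.

\section{Repulsive $g$-Priors}

Let $\Theta=\R^p\times[\underline\sigma^2,\overline\sigma^2]$ with $0<\underline\sigma\le\overline\sigma<\infty$, and write $\theta=(\beta,s)$ for a coefficient vector and a variance. If $\underline\sigma=\overline\sigma$, the coordinate $s$ is to be omitted throughout. Given a design $X=(x_1,\ldots,x_n)^\top$ and a distribution $F$ on $\Theta$, the responses $y_1,\ldots,y_n$ are independent with densities $f_F(\cdot\mid x_i)$, where
\[
f_F(y\mid x)=\int\phi(y;x^\top\beta,s)\,dF(\beta,s)
\]
and $\phi(\cdot;\mu,s)$ is the $N(\mu,s)$ density. We write $P_F$ and $\E_F$ for the law and expectation of $Y=(y_1,\ldots,y_n)$, and $P_0,\E_0$ when $F$ is the true distribution $F_0$.

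Under the prior $\Pi$, we have $F=\sum_{k=1}^Kw_k\delta_{\theta_k}$ with $K\sim p_K$. Given $K$, the weights are Dirichlet$(\alpha,\ldots,\alpha)$ for a fixed $\alpha>0$, and independently of them the atoms have density
\[
\frac1{Z_K}\,h_K(\beta_1,\ldots,\beta_K)\prod_{k=1}^K\pi(\theta_k).
\]
Here $\pi$ is a probability density on $\Theta$, $h_1=1$ and $0\le h_K\le1$, so that $Z_K\le1$. The prior may depend on $n$ and $X$. For the repulsive $g$-prior,
\begin{equation}\label{eq:gprior}
\pi(\beta,s)=p_s(s)\,N_p\bigl(\beta;0,gs(X^\top X)^{-1}\bigr),\qquad
h_K=\min_{k<l}G\bigl(d_M(\beta_k,\beta_l)\bigr),
\end{equation}
where $d_M(\beta,\beta')=(\beta-\beta')^\top A(\beta-\beta')$ and $G$ is increasing with values in $[0,1]$. Both $A=g(X^\top X)^{-1}$ and $A=g^{-1}X^\top X$ occur in \citet{hs25}, and our results apply to either.

\section{Theoretical Properties}

\subsection{Assumptions}

The constants below are positive and do not depend on $n$ or $X$. Two conditions concern the truth and the design.
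\begin{itemize}
\item[\bf B1.] $F_0$ is a distribution on $\Theta$ with $F_0(\|\beta\|>r)\le a_1e^{-b_1r^2}$ for all $r>0$.
\item[\bf B2.] $\max_i\|x_i\|\le M_X$ and $n^{-1}X^\top X\succeq c_XI_p$.
\end{itemize}
The other three concern the prior, and all are lower bounds.
\begin{itemize}
\item[\bf B3.] $\pi(\beta,s)\ge a_2\exp(-b_2\|\beta\|^q)$ on $\Theta$, for some $q\ge2$.
\item[\bf B4.] $h_K\ge c_hr^\nu$ whenever $0<r\le1$ and $\|\beta_k-\beta_l\|\ge r$ for all $k\ne l$.
\item[\bf B5.] $p_K(k)\ge\exp(-b_3k\log k)$ for all $k\ge k_0$.
\end{itemize}

These conditions follow from A1--A7 of \citet{hs26}. They are also implied by the conditions used in the contraction proof of \citet{hs25}, but two points of wording there need comment. That version calls $F_0$ sub-Gaussian while displaying only finiteness of all moments. Its proof uses B1, and the revision states B1. Its proof also uses B3, with the exponent named $\alpha$, although its list of assumptions asks only for a positive continuous density. For the $g$-prior this is no extra restriction. Indeed, its A2 and A9 say that $G(u)\ge cu$ near zero and that $p_s$ is bounded below. Thus (\ref{eq:gprior}) satisfies B3 and B4 with $q=\nu=2$ as long as the eigenvalues of $g(X^\top X)^{-1}$ stay in a compact subset of $(0,\infty)$. This holds if the matrix is regarded as fixed, as in the original proof. By B2, it also holds for the design-dependent choice $g=n$.

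\subsection{Consistency and contraction rate}

Let $H_x^2(F,F')=\int\{f_F(y\mid x)^{1/2}-f_{F'}(y\mid x)^{1/2}\}^2dy$ and $d_n^2=n^{-1}\sum_iH_{x_i}^2$. Put
\[
\varpi=p+1+q/2,\qquad \epsilon_n=(\log n)^{\varpi/2}/\sqrt n .
\]

\begin{thm}\label{thm:fixed}
Under B1--B5 there are $M$ and $n_0$, depending only on the constants of the model and the assumptions, such that
\[
\E_0\,\Pi\{d_n(F,F_0)>M\epsilon_n\mid Y,X\}\le8n^{-2}\qquad(n\ge n_0).
\]
\end{thm}

For covariates drawn from a distribution $P_X$, let $d^2=\int H_x^2\,dP_X(x)$. The $L^1$ distance between two joint densities of $(x,y)$ is at most $2d$.

\begin{thm}\label{thm:random}
Let $x_1,x_2,\ldots$ be independent draws from $P_X$, with $\|x_i\|\le M_X$ and $\E x_ix_i^\top\succeq2c_XI_p$. Assume B1, and assume that B3--B5 hold whenever $X$ satisfies B2. Then, for some $M$ and all large $n$,
\[
\E\,\E_0\,\Pi\{d(F,F_0)>M\epsilon_n\mid Y,X\}\le10n^{-2},
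\]
where the outer expectation is over $X$.
\end{thm}

A suitable $c_X$ exists whenever $P_X$ has a density, so Theorem~\ref{thm:random} contains Theorem~3 of \citet{hs25}. The rate there is $(\log n)^t/\sqrt n$ for $t>p+(\alpha+2)/4$. If $\alpha$ means the tail exponent $q$, as in their proof, our exponent $\varpi/2$ lies below this threshold by $p/2$. If it means the Dirichlet parameter, the claim for the $g$-prior still follows, since then $\varpi/2=p/2+1\le p+1/2$. Likewise, Theorem~\ref{thm:fixed} contains Theorem~3.3 of \citet{hs26}, whose best rate is $\epsilon_n(\log n/\log\log n)^{1/2}$.

Both bounds are summable in $n$, so the posterior probabilities tend to zero almost surely. This gives strong consistency. In fact the proofs use B1 only to find a number $L$ with
\begin{equation}\label{eq:L}
L\ge\log n,\qquad F_0(\|\beta\|^2>L)\le n^{-3},
\end{equation}
and for any such $L$ they yield the rate $L^{\varpi/2}/\sqrt n$. If $F_0$ merely has all moments, Markov's inequality allows $L=n^a$ for every $a>0$ and large $n$. Strong consistency, which is Theorem~2 of \citet{hs25}, therefore holds under that weaker condition too.

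\subsection{Shrinkage effect on the posterior of $K$}

Now fix $n$, a design of rank $p$ and a positive definite $A$. Consider (\ref{eq:gprior}) with known variance $\sigma_0^2$, with $p_K(k)\propto Z_k\lambda^k/k!$, and with $G(u)=u/(g_0+u)$, where $G\equiv1$ if $g_0=0$.

\begin{thm}\label{thm:tail}
There are a constant $C=C(\lambda,\alpha,n)$ and positive numbers $r$ and $u_N\downarrow0$, none depending on $Y$ or $g_0$, such that for all $Y\in\R^n$, $g_0\ge0$ and $N\ge n+2$,
\[
\Pi(K>N\mid Y,X)\le C\chi_N^*\sum_{k>N}\frac{\lambda^k}{(e^\lambda-1)k!},\qquad
\chi_N^*=\frac{G(u_N)}{G(r)}=\frac{1+g_0/r}{1+g_0/u_N}.
\]
\end{thm}

Theorem~4 of \citet{hs25} is this inequality in expectation, for large $N$, with $\chi_N^*$ replaced by
\[
\chi=(1+\delta g_0^{2/3})^{3/2}G(v_N),
\]
where $\delta\ge0$ is a constant and $v_N$ is bounded below by a constant $v>0$. At $g_0=0$ both factors equal one. For $g_0>0$ we have $\chi_N^*\to0$ and $\chi\ge G(v)$. Their inequality therefore follows for large $N$, for any law of $Y$ and any $\delta\ge0$. The choice $\delta=0$ also gives their assertion that $\chi<1$ for $g_0>0$. For $\delta>0$, the threshold for $N$ can be taken independent of $g_0$: since $\chi\ge(1+\delta^{3/2}g_0)/(1+g_0/v)$, it suffices that $1/u_N$ exceed both $1/r+1/v$ and $1/(rv\delta^{3/2})$.

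One correction is needed. Their statement has the event $K\ge N$, whereas their proof, like ours, treats $K>N$. The former version is false. For $n=p=1$ and $g_0=0$, the posterior of $K$ equals its zero-truncated Poisson prior, under which $\Pr(K\ge N)/\Pr(K>N)\to\infty$.

\section{Concluding Remarks}

Repulsion enters the contraction proof only once, where it costs a factor polynomial in $1/n$ in the prior mass. Any prior satisfying the conclusion of Lemma~\ref{lem:mass} has the same rate, however heavy its tails. We do not claim that the power of $\log n$ is optimal. Theorem~\ref{thm:tail} describes the far tail of $K$ for a fixed sample size. Its constant grows with $n$, and it says nothing about the number of occupied components.

\begin{thebibliography}{99}
\bibitem[Bariletto and Walker(2026)]{bw}
Bariletto, N. and S. G. Walker (2026). Posterior consistency of infinite Gaussian mixtures with Kullback--Leibler support. arXiv:2612.37389.
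\bibitem[Bhattacharya et al.(2019)]{bpy}
Bhattacharya, A., D. Pati, and Y. Yang (2019). Bayesian fractional posteriors. {\it Ann. Statist.} 47, 39--66.
\bibitem[Birg\'e(1983)]{birge}
Birg\'e, L. (1983). Approximation dans les espaces m\'etriques et th\'eorie de l'estimation. {\it Z. Wahrsch. Verw. Gebiete} 65, 181--237.
\bibitem[Favaro and Fortini(2026)]{favaro}
Favaro, S. and S. Fortini (2026). Merging of Bayes and quasi-Bayes empirical Bayes procedures for Poisson compound decisions. arXiv:2607.02340.
\bibitem[Ghosal et al.(2000)]{ggv}
Ghosal, S., J. K. Ghosh, and A. W. van der Vaart (2000). Convergence rates of posterior distributions. {\it Ann. Statist.} 28, 500--531.
\bibitem[Ghosal and van der Vaart(2001)]{gv01}
Ghosal, S. and A. W. van der Vaart (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. {\it Ann. Statist.} 29, 1233--1263.
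\bibitem[Ghosal and van der Vaart(2007)]{gv07}
Ghosal, S. and A. W. van der Vaart (2007). Convergence rates of posterior distributions for noniid observations. {\it Ann. Statist.} 35, 192--223.
\bibitem[Hayashida and Sugasawa(2025)]{hs25}
Hayashida, Y. and S. Sugasawa (2025). Repulsive $g$-priors for regression mixtures. arXiv:2512.16276, version of December 2025.
\bibitem[Hayashida and Sugasawa(2026)]{hs26}
Hayashida, Y. and S. Sugasawa (2026). Repulsive $g$-priors for regression mixtures. arXiv:2512.16276, revision dated December 18, 2026.
\bibitem[Jiang and Guntuboyina(2021)]{jiang}
Jiang, H. and A. Guntuboyina (2021). A nonparametric maximum likelihood approach to mixture of regression. arXiv:2108.09816.
\bibitem[Kruijer et al.(2010)]{kruijer}
Kruijer, W., J. Rousseau, and A. W. van der Vaart (2010). Adaptive Bayesian density estimation with location-scale mixtures. {\it Electron. J. Stat.} 4, 1225--1257.
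\bibitem[Le Cam(1973)]{lecam}
Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. {\it Ann. Statist.} 1, 38--53.
\bibitem[Miller and Harrison(2018)]{miller}
Miller, J. W. and M. T. Harrison (2018). Mixture models with a prior on the number of components. {\it J. Amer. Statist. Assoc.} 113, 340--356.
\bibitem[Nobile(2004)]{nobile}
Nobile, A. (2004). On the posterior distribution of the number of components in a finite mixture. {\it Ann. Statist.} 32, 2044--2073.
\bibitem[Petralia et al.(2012)]{petralia}
Petralia, F., V. Rao, and D. B. Dunson (2012). Repulsive mixtures. {\it Advances in Neural Information Processing Systems} 25.
\bibitem[Suresh(2020)]{suresh}
Suresh, A. T. (2020). Robust hypothesis testing and distribution estimation in Hellinger distance. arXiv:2011.01848.
\bibitem[Xie and Xu(2020)]{xie}
Xie, F. and Y. Xu (2020). Bayesian repulsive Gaussian mixture model. {\it J. Amer. Statist. Assoc.} 115, 187--203.
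\end{thebibliography}

\clearpage
\setcounter{equation}{0}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

\begin{center}
{\Large\bf Supplementary Material}
\end{center}

\section*{Notations}

In Sections S1 and S2, $n$ is large and $L$ satisfies (\ref{eq:L}). Under B1 we take $L$ to be a constant multiple of $\log n$. Constants $C,C_0,C_1$ do not depend on $n$, $L$, $X$ or $F$, and $C$ may change from line to line. Set
\[
T=(M_X+3\overline\sigma)\sqrt L,\qquad R=T\sqrt{2/c_X},\qquad \kappa=c_X/(4M_X^2).
\]
As B2 forces $c_X\le M_X^2$, we have $R\ge\sqrt L$ and $\kappa\le1$. Let $\Theta_R=\{\theta\in\Theta:\|\beta\|\le R\}$ and $\tau(F)=F(\|\beta\|>R)$. We work with the pseudometric
\[
\rho(F,F')=\sup_{\|x\|\le M_X}\int|f_F(y\mid x)-f_{F'}(y\mid x)|\,dy .
\]
It satisfies $d_n^2\le\rho$, $d^2\le\rho$ and $\|P_F-P_{F'}\|_1\le n\rho(F,F')$. Moving the mass outside $\Theta_R$ into $\Theta_R$ shows that every $F$ is within $\rho$-distance $2\tau(F)$ of a distribution on $\Theta_R$.

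\section{Proof of Theorem~\ref{thm:fixed}}

Repulsion is handled by a union bound.

\begin{lem}\label{lem:space}
Let $\beta_1,\ldots,\beta_k$ be independent vectors in $\R^p$ with densities bounded by $\Lambda$. With probability at least $1/2$, all their pairwise distances are at least $\frac12(\Lambda k^2)^{-1/p}$.
\end{lem}

\begin{proof}
There are fewer than $k^2/2$ pairs, and each is at distance less than $r$ with probability at most $\Lambda(2r)^p$.
\end{proof}

The main estimate is the following.

\begin{lem}\label{lem:mass}
There is $C_0$ such that, for every distribution $F$ on $\Theta_R$,
\[
\Pi\{F':\rho(F,F')\le n^{-3}\}\ge\exp(-C_0L^\varpi).
\]
\end{lem}

\begin{proof}
Put $\eta=e^{-4L}\le n^{-4}$ and $W=M_XR+3\overline\sigma\sqrt L$. We first replace $F$ by a distribution with few atoms. For $\theta\in\Theta_R$ and $\|x\|\le M_X$, the kernel $\phi(y;x^\top\beta,s)$ has mass at most $2\eta$ on $|y|>W$. On $|y|\le W$ it equals $(2\pi s)^{-1/2}e^{-u}$ with $u=(y-x^\top\beta)^2/(2s)\in[0,C_1L]$. For $m=\lceil(e^2C_1+5)L\rceil$, Taylor's theorem gives
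\[
\Bigl|e^{-u}-\sum_{j<m}\frac{(-u)^j}{j!}\Bigr|\le\frac{u^m}{m!}\le\Bigl(\frac{eu}m\Bigr)^m\le e^{-5L}.
\]
On this range the kernel is thus within $Ce^{-5L}$ of a polynomial $V_\theta$ in $(x,y)$ of degree less than $2m$, with coefficients continuous in $\theta$. These polynomials form a compact subset of a space of dimension at most $(2m)^{p+1}$. Let $N=(2m)^{p+1}+1\le CL^{p+1}$. By Carath\'eodory's theorem there is $F^*=\sum_{k=1}^Nw_k^*\delta_{\theta_k^*}$ on $\Theta_R$ with $\int V_\theta\,dF^*=\int V_\theta\,dF$; repeated atoms and zero weights are allowed. Hence
\[
\rho(F,F^*)\le4\eta+CWe^{-5L}\le C\eta .
\]

Choose cubes $Q_k\subset\Theta$ of side $\eta$ with $\theta_k^*\in Q_k$, and consider the prior event
\[
K=N,\qquad \|w-w^*\|_1\le2\eta,\qquad \theta_k\in Q_k\quad(k=1,\ldots,N).
\]
The derivatives of $\phi(\cdot;\mu,s)$ in $\mu$ and $s$ have $L^1$ norms at most $1/\underline\sigma$ and $1/\underline\sigma^2$. On this event, therefore, $F'=\sum_kw_k\delta_{\theta_k}$ satisfies $\rho(F,F')\le C\eta\le n^{-3}$. Its probability is a product of three factors, which we bound using $\log N\le CL$.

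By B5, $p_K(N)\ge e^{-CNL}$.

The condition on the weights holds for $w_k=(1-\eta)w_k^*+\eta/(2N)+\eta v_k/2$, where $v$ is any probability vector. These $w$ fill a set of volume $(\eta/2)^{N-1}/(N-1)!$. On it the Dirichlet density is at least $\frac12\Gamma(\alpha)^{-N}\{\eta/(2N)\}^{\alpha N}$, because $\Gamma(N\alpha)\ge1/2$ and $w_k^{\alpha-1}\ge w_k^\alpha$. So the second factor is at least $e^{-CNL}$.

On the cubes, $\pi\ge\exp(-CL^{q/2})$ by B3. Since $Z_N\le1$, the third factor is at least
\[
\{\eta^{p+1}\exp(-CL^{q/2})\}^N\,\E h_N(\beta_1,\ldots,\beta_N),
\]
where the $\theta_k$ are now independent and uniform on the $Q_k$. Lemma~\ref{lem:space} with $\Lambda=\eta^{-p}$, together with B4, gives $\E h_N\ge\frac12c_h(\eta N^{-2/p}/2)^\nu\ge e^{-CL}$.

As $q\ge2$, the product is at least $\exp(-CNL^{q/2})\ge\exp(-C_0L^\varpi)$.
\end{proof}

We use two kinds of test, each described by its rejection region.

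\begin{lem}\label{lem:test}
{\rm(a)} The event $D_0=\{\max_i|y_i|>T\}$ satisfies $P_0(D_0)\le3n^{-2}$, and $P_F(D_0^c)\le e^{-\kappa n\tau(F)}$ for every $F$.

{\rm(b)} For every $F'$ there is an event $D(F')$ such that, for every $F$,
\[
P_0\{D(F')\}\le e^{-nd_n^2(F',F_0)/16},\qquad
P_F\{D(F')^c\}\le e^{-nd_n^2(F',F_0)/16+n\rho(F,F')}.
\]
\end{lem}

\begin{proof}
(a) By (\ref{eq:L}) and the normal tail bound, $P_0(|y_i|>T)\le n^{-3}+2e^{-9L/2}\le3n^{-3}$. Next let $\|\beta\|>R$. The numbers $(x_i^\top\beta)^2/\|\beta\|^2$ lie in $[0,M_X^2]$ and have average at least $c_X$, so at least $2\kappa n$ of them exceed $c_X/2$. For those $i$ we have $|x_i^\top\beta|>T$, and a normal variable with mean $x_i^\top\beta$ falls outside $[-T,T]$ with probability at least $1/2$. Integration over $F$ gives $\sum_iP_F(|y_i|>T)\ge\kappa n\tau(F)$. The claim follows by independence.

(b) Write $f_i=f_{F_0}(\cdot\mid x_i)$ and $f_i'=f_{F'}(\cdot\mid x_i)$, and put
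\[
\psi_i=\frac{f_i'-f_i}{f_i'+f_i}\in[-1,1],\qquad
\Delta_i=\int\psi_i^2(f_i+f_i')\ge H_{x_i}^2(F',F_0).
\]
Then $\int\psi_if_i'=-\int\psi_if_i=\Delta_i/2$. From $e^z\le1+z+z^2$ for $|z|\le1$, we get
\[
\int e^{\psi_i/4}f_i\le1-\Delta_i/16,\qquad \int e^{-\psi_i/4}f_i'\le1-\Delta_i/16 .
\]
Replacing $f_i'$ by $f_F(\cdot\mid x_i)$ as the density in the second integral changes it by at most $\rho(F,F')$, since $|e^{-\psi_i/4}-1|\le1$. Take $D(F')=\{\sum_i\psi_i(y_i)\ge0\}$ and apply Markov's inequality to $\exp\{\pm\sum_i\psi_i(y_i)/4\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Define $\epsilon$ and $\gamma$ by
\[
\kappa n\epsilon^2/512=(C_0+2)L^\varpi,\qquad \gamma=e^{-\kappa n\epsilon^2/512}.
\]
Then $\gamma\exp(C_0L^\varpi)\le n^{-2}$ and $n^{-3}\le\epsilon^2/512$. Under B1, $\epsilon$ is a constant multiple of $\epsilon_n$. It suffices to prove
\begin{equation}\label{eq:goal}
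\E_0\Pi(U\mid Y,X)\le8n^{-2},\qquad
U=\{F:d_n(F,F_0)>\epsilon\ \text{ or }\ \tau(F)>\epsilon^2/512\}.
\end{equation}

{\it The net.} Suppose $F_1,\ldots,F_J$ are distributions on $\Theta_R$ at pairwise $\rho$-distances greater than $2n^{-3}$. The balls of radius $n^{-3}$ around them are disjoint, so Lemma~\ref{lem:mass} gives $J\le\exp(C_0L^\varpi)$. Fix a maximal such family. By maximality,
\begin{equation}\label{eq:net}
\tau(F)\le\epsilon^2/512\quad\Longrightarrow\quad
\rho(F,F_j)\le2\tau(F)+2n^{-3}\le\epsilon^2/128\ \text{ for some }j\in\{1,\ldots,J\}.
\end{equation}

{\it The test.} Let $D$ be the union of $D_0$ and all $D(F_j)$ with $d_n(F_j,F_0)\ge\epsilon/2$. By Lemma~\ref{lem:test},
\[
P_0(D)\le3n^{-2}+Je^{-n\epsilon^2/64}\le4n^{-2}.
\]
Moreover, $P_F(D^c)\le\gamma$ for all $F\in U$. If $\tau(F)>\epsilon^2/512$, this follows from part (a). Otherwise take $j$ from (\ref{eq:net}). Then $d_n(F,F_j)\le\epsilon/2$, so $d_n(F_j,F_0)\ge\epsilon/2$, and part (b) gives $P_F(D^c)\le e^{-n\epsilon^2/64+n\epsilon^2/128}\le\gamma$.

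{\it The posterior.} Let $B=\{F:\rho(F,F_0)\le3n^{-3}\}$. Since $\tau(F_0)\le n^{-3}$, the set $B$ contains one of the balls of Lemma~\ref{lem:mass}, and so $\Pi(B)\ge\exp(-C_0L^\varpi)$. The statistic $\xi=1_{D^c}\,\Pi(U\mid Y,X)$ lies in $[0,1]$, whence $\E_0\xi\le\E_F\xi+3n^{-2}$ for $F\in B$. Averaging over $B$ and then enlarging the domain of integration, we obtain
\[
\E_0\xi-3n^{-2}\le\frac1{\Pi(B)}\int\E_F\xi\,d\Pi(F)
=\frac1{\Pi(B)}\int_UP_F(D^c)\,d\Pi(F)\le\frac\gamma{\Pi(B)}\le n^{-2}.
\]
The two integrals agree because each is the probability of $\{F\in U,\,Y\notin D\}$ when $F\sim\Pi$ and $Y\sim P_F$. Adding $P_0(D)$ proves (\ref{eq:goal}).
\end{proof}

\section{Proof of Theorem~\ref{thm:random}}

By Hoeffding's inequality for the entries of $n^{-1}X^\top X$, condition B2 fails with probability at most $n^{-2}$ for large $n$. Neither $\rho$ nor $\Theta_R$ depends on $X$, so one net $F_1,\ldots,F_J$ serves all designs satisfying B2.

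Chernoff's bound states that a sum $S$ of independent $[0,1]$-valued variables satisfies $\Pr(S\le\E S/2)\le e^{-\E S/8}$. Apply it to $S=\sum_iH_{x_i}^2(F_j,F_0)/2$ for each $j$ with $d(F_j,F_0)>\epsilon$. Outside an event of probability at most $Je^{-n\epsilon^2/16}\le n^{-2}$, we get
\[
d(F_j,F_0)\le\max\{\epsilon,\sqrt2\,d_n(F_j,F_0)\}\qquad(j=1,\ldots,J).
\]
Suppose that $X$ satisfies this and B2, and let $F\notin U$. For $j$ as in (\ref{eq:net}), both $d(F,F_j)$ and $d_n(F,F_j)$ are at most $\epsilon/2$. Hence $d_n(F_j,F_0)\le3\epsilon/2$, and $d(F,F_0)\le\epsilon/2+3\epsilon/\sqrt2<3\epsilon$. Thus $\{d(F,F_0)>3\epsilon\}\subset U$ for such $X$, and (\ref{eq:goal}) gives the bound $8n^{-2}+2n^{-2}$. \qed

\section{Proof of Theorem~\ref{thm:tail}}

We compare $K=k$ with $K=n$ for each partition $\cC$ of the observations into occupied components. Conditioning on $\cC$ follows \citet{miller} and Theorem~3.4 of \citet{hs26}. For independent atoms, bounds on the posterior of $K$ that are free of the data were given by \citet{nobile}.

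Let $\cC$ have $t\le n$ blocks. Take independent vectors $\beta_1,\beta_2,\ldots$, where the first $t$ follow the ordinary conjugate posteriors of the blocks and the rest follow the $g$-prior. Put $I_k=\E h_k(\beta_1,\ldots,\beta_k)$. The function $h_k$ is symmetric, and $Z_k$ cancels against $p_K(k)$. So Bayes' formula gives, for $k\ge n$,
\begin{equation}\label{eq:bayes}
\Pi(K=k,\cC\mid Y,X)=c(\cC,Y)\,\frac{\lambda^k}{k!}\,\Pr(\cC\mid K=k)\,I_k,
\end{equation}
with $c(\cC,Y)$ free of $k$. The prior probabilities $\Pr(\cC\mid K=n)$ have a positive minimum $a$, which depends only on $n$ and $\alpha$.

A block with design rows $X_c$ has posterior precision
\[
\sigma_0^{-2}(X_c^\top X_c+g^{-1}X^\top X)\preceq\sigma_0^{-2}(1+g^{-1})X^\top X,
\]
and the prior precision obeys the same bound. All the $\beta_j$ therefore have densities bounded by a constant $\Lambda$ free of $Y$, $\cC$ and $g_0$. Lemma~\ref{lem:space} yields
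\[
I_n\ge G(r)/2,\qquad r=\lambda_{\min}(A)(\Lambda n^2)^{-2/p}/4 .
\]
For $k>N$, keep only the pairs among $\beta_{n+1},\ldots,\beta_N$, all of which follow the $g$-prior. As $G$ is increasing and concave, Jensen's inequality gives
\[
I_k\le G(u_N),\qquad u_N=\E\min_{n<i<j\le N}d_M(\beta_i,\beta_j)\in(0,\infty).
\]
Almost surely, infinitely many $\beta_j$ lie in the unit ball, so the minimum decreases to zero. By dominated convergence, $u_N\downarrow0$.

Inserting these bounds in (\ref{eq:bayes}), with $\Pr(\cC\mid K=k)\le1$, we find for $k>N$ that
\[
\Pi(K=k,\cC\mid Y,X)\le\frac{2\,n!}{a\lambda^n}\,\frac{G(u_N)}{G(r)}\,\frac{\lambda^k}{k!}\;\Pi(K=n,\cC\mid Y,X).
\]
Summation over $\cC$ and $k>N$ proves the theorem with $C=2(e^\lambda-1)\,n!/(a\lambda^n)$. \qed

\end{document}
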